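\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\dd}{\mathrm{d}}

\title{Convolutional Neural Networks on Manifolds:\\ A Short Proof of Convergence from Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point clouds and other geometric data are often modeled as samples from a manifold and processed with graph neural networks. Wang, Ruiz and Ribeiro showed that these networks converge to a manifold neural network (MNN) as the number of samples grows. Their argument imports a theorem on the convergence of the eigenvalues and eigenvectors of the graph Laplacian. In this paper, we give a short proof that imports no convergence theorem. We measure errors in mean square over the sample, which makes sampling an isometry and lets us test each filter on one manifold eigenfunction at a time. What remains is a Taylor expansion and the variance of an average, both of which we carry out in full. The proof covers the whole original range of kernel bandwidths, networks of any fixed depth and width, and all square-integrable inputs.
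\end{abstract}

\begin{IEEEkeywords}
Manifold neural networks, graph neural networks, graph Laplacian, convergence
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Convolutional architectures were designed for signals on regular grids, but they are now routinely applied to shapes, sensor measurements and other data with no grid structure. When such data are sampled from a manifold, the usual approach is to join the samples into a weighted graph and run a graph neural network (GNN). One would like the output to describe the manifold rather than the particular sample.

Wang, Ruiz and Ribeiro \cite{wrr} made this precise. They defined manifold neural networks (MNNs) through the Laplace-Beltrami (LB) operator, and their main result \cite[Prop.~1]{wrr} states that the network on a Gaussian-kernel graph converges in probability to the MNN when the filters are Lipschitz and the input is bandlimited. The proof matches graph eigenpairs with manifold eigenpairs by the spectral convergence theorem of Belkin and Niyogi \cite{bn-spectral}, which carries most of the difficulty.

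We prove the same result without this matching. A sampled LB eigenfunction nearly satisfies the eigenvalue equation of the graph Laplacian, so a Lipschitz graph filter nearly multiplies it by the correct scalar. It does not matter whether it is close to any particular graph eigenvector. In mean square, the filtering error is a uniformly bounded linear function of the signal, so convergence extends from eigenfunctions to all square-integrable signals. This class is preserved by the layers of the network, and the result follows. In particular, the hidden features need not be bandlimited. This is useful because the argument in \cite{wrr} applies a bandlimited expansion at every layer, whereas a nonlinearity such as the ReLU does not preserve bandlimitedness.

Among related works, \cite{chew,mfcn,wrr-geometric} obtain convergence rates, again through spectral convergence. Two works are closer to ours. Levie et al.\ \cite{levie} bound the error of a filter by the error of the Laplacian, and our inequality \eqref{eqn:mode} is the single-mode form of their transferability inequality. To reach networks, they use interpolation operators, band projections and conditions on how sampling interacts with the activation. Tandon et al.\ \cite{tandon} prove convergence of networks on Hilbert bundles, with weights based on geodesic distance. In that setting, their Lemma~18 already treats all $L^2$ signals and bounded continuous responses. Their Laplacian need not have discrete spectrum, and the proof passes through continuous functions of the resolvent and then a spectral cutoff. For the problem of \cite{wrr}, we need none of these devices.

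The remaining ideas also have earlier sources. That stability and consistency imply convergence is the principle of Lax and Richtmyer \cite{lax} and Trotter \cite{trotter}. Lemma~\ref{lem:laplacian} is a mean-square version of the pointwise consistency of graph Laplacians \cite{bn-pointwise}, \cite[Prop.~1]{wrr-geometric}, and we prove it in tangent-plane coordinates as in Coifman and Lafon \cite{coifman}. The recursion over layers is that of \cite{wrr}. Our contribution is to show that these elementary steps, taken in the mean-square norm, already make a complete proof.

Sections~\ref{sec:conv} and~\ref{sec:mnn} recall manifold filters and MNNs. Section~\ref{sec:disc} describes their discretization and states the result, and Section~\ref{sec:conclusion} concludes. The entire proof is in the Appendix.

\section{Manifold Convolution}
\label{sec:conv}

\subsection{Preliminary Definitions}

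Let $\cM\subset\R^N$ be a compact smooth $d$-dimensional submanifold without boundary, with Riemannian measure $\mu$. Points will be drawn from $\mu$ as in \cite{wrr}, so we take $\mu(\cM)=1$.\footnote{For a manifold of volume $V$, divide $\mu$ by $V$, and either multiply the weights \eqref{eqn:weight} by $V$ or replace $\cL$ by $\cL/V$. The proof is the same.} A \emph{manifold signal} is an element of $L^2(\cM)=L^2(\cM,\mu)$.

The LB operator is $\cL=-\operatorname{div}\nabla$. We use the classical fact \cite{rosenberg} that $L^2(\cM)$ has an orthonormal basis of smooth functions $\phi_1,\phi_2,\dots$ with
\begin{equation}
\cL\phi_i=\lambda_i\phi_i,\qquad 0\le\lambda_1\le\lambda_2\le\cdots\to\infty .
\end{equation}
We write $[\hat f]_i=\langle f,\phi_i\rangle_{L^2(\cM)}$, and call $f$ \emph{bandlimited} if only finitely many of these coefficients are nonzero.

\subsection{Manifold Convolutional Filters}

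A filter rescales each coefficient by a function of its frequency.

\begin{definition}[Lipschitz manifold filter]
\label{def:filter}
Let $\hat h:[0,\infty)\to\R$ satisfy, for some constants $B$ and $C$ and all $a,b\ge0$,
\begin{equation}
\label{eqn:response}
|\hat h(a)|\le B,\qquad |\hat h(a)-\hat h(b)|\le C|a-b| .
\end{equation}
The filter with frequency response $\hat h$ is
\begin{equation}
\label{eqn:filter}
\bh(\cL)f=\sum_{i=1}^\infty \hat h(\lambda_i)[\hat f]_i\,\phi_i .
\end{equation}
\end{definition}

The heat-diffusion filters $\int_0^\infty\tilde h(s)e^{-s\cL}\,\dd s$ of \cite{wrr} have the form \eqref{eqn:filter} with $\hat h(\lambda)=\int_0^\infty\tilde h(s)e^{-s\lambda}\,\dd s$. For an integrable impulse response $\tilde h$, this function is continuous on $[0,\infty)$ and bounded by $\int_0^\infty|\tilde h|$, so \eqref{eqn:response} amounts to the Lipschitz hypothesis of \cite[Prop.~1]{wrr}. The proof there takes $B=1$.

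\section{Manifold Neural Networks}
\label{sec:mnn}

An MNN alternates filter banks with a point-wise nonlinearity $\sigma:\R\to\R$. We assume that $\sigma$ is Lipschitz with some constant $C_\sigma$; the proof in \cite{wrr} takes $C_\sigma=1$. From an input $f=(f_0^1,\dots,f_0^{F_0})$, layers $l=1,\dots,L$ compute the features
\begin{equation}
\label{eqn:mnn}
f_l^p=\sigma\Bigg(\sum_{q=1}^{F_{l-1}}\bh_l^{pq}(\cL)f_{l-1}^q\Bigg),\qquad 1\le p\le F_l .
\end{equation}
Filters are bounded on $L^2(\cM)$ and $|\sigma(a)|\le|\sigma(0)|+C_\sigma|a|$. Hence all features lie in $L^2(\cM)$ if the input features do. We write $\bH$ for the finite collection of filters and $\bPhi(\bH,\cL,f)=(f_L^1,\dots,f_L^{F_L})$ for the output.

\section{Discretization in Space and Time}
\label{sec:disc}

\subsection{Discretization in the Space Domain}

Draw $x_1,\dots,x_n$ independently from $\mu$. The graph $\bG_n$ has these points as vertices and has weights
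\begin{equation}
\label{eqn:weight}
w_{ij}=\frac1n\,\frac{1}{t_n(4\pi t_n)^{d/2}}\exp\Big(-\frac{|x_i-x_j|^2}{4t_n}\Big),
\end{equation}
where $|\cdot|$ is the Euclidean norm. The graph Laplacian and the sampling operator are given by
\begin{equation}
[\bL_n\bv]_i=\sum_{j\ne i}w_{ij}(v_i-v_j),\qquad [\bP_nf]_i=f(x_i).
\end{equation}
Changing $f$ on a null set almost surely leaves $\bP_nf$ unchanged, so $\bP_nf$ is a well-defined random vector for every $f\in L^2(\cM)$. Graph signals carry the norm $\|\bv\|_{L^2(\bG_n)}^2=\frac1n\sum_i v_i^2$. For a signal with several features, we add the norms of the features.

The matrix $\bL_n$ is symmetric and positive semidefinite. The graph filter $\bh(\bL_n)$ is obtained by applying $\hat h$ to its eigenvalues, which gives $\int_0^\infty\tilde h(s)e^{-s\bL_n}\,\dd s$ for a heat-diffusion filter. The discretized network starts from $\bx_{n,0}^q=\bP_nf_0^q$ and computes
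\begin{equation}
\label{eqn:gnn}
\bx_{n,l}^p=\sigma\Bigg(\sum_{q=1}^{F_{l-1}}\bh_l^{pq}(\bL_n)\bx_{n,l-1}^q\Bigg).
\end{equation}
Its output is denoted by $\bPhi(\bH,\bL_n,\bP_nf)$.

\begin{proposition}
\label{prop:main}
Let $\bG_n$ be constructed as above with $t_n=n^{-1/(d+2+\alpha)}$, where $\alpha>0$. Suppose that the filters in $\bH$ satisfy \eqref{eqn:response} and that $\sigma$ is Lipschitz. For every input $f$ with features in $L^2(\cM)$,
\begin{equation}
\label{eqn:main}
\big\|\bPhi(\bH,\bL_n,\bP_nf)-\bP_n\bPhi(\bH,\cL,f)\big\|_{L^2(\bG_n)}\to0
\end{equation}
in mean square, and hence in probability, as $n\to\infty$.
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Taking $f$ bandlimited gives \cite[Prop.~1]{wrr}. Repeated eigenvalues of $\cL$ require no separate treatment.

\subsection{Discretization in the Time Domain}

In implementations, the impulse response is replaced by $K$ taps. This yields the graph convolution $\sum_{k=0}^{K-1}h_ke^{-k\bL_n}$ with shift operator $e^{-\bL_n}$ \cite{wrr}. Its frequency response $\sum_k h_ke^{-k\lambda}$ satisfies \eqref{eqn:response} with $B=\sum_k|h_k|$ and $C=\sum_k k|h_k|$. By Proposition~\ref{prop:main}, the resulting GNN converges to the MNN with the same taps.

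\section{Conclusion}
\label{sec:conclusion}

We have given an elementary proof that neural networks on sampled graphs converge to MNNs. Apart from symmetry and positivity, the only property of the graph Laplacian that enters is its mean-square accuracy on a fixed smooth function. The convergence of its spectrum is never needed, and neither the input nor the hidden features have to be bandlimited.

\appendix

\subsection{Proof of Proposition~\ref{prop:main}}

For a random graph signal $\bv$, define the mean-square norm $\|\bv\|_*=(\E\|\bv\|_{L^2(\bG_n)}^2)^{1/2}$. We have
\begin{equation}
\label{eqn:stable}
\|\bP_ng\|_*=\|g\|_{L^2(\cM)},\qquad \|\bh(\bL_n)\bv\|_*\le B\|\bv\|_* .
\end{equation}
The identity holds because each $x_i$ has law $\mu$. The inequality holds because $\bh(\bL_n)$ has operator norm at most $B$ for every sample, so $\bv$ may depend on the sample. We also need the following estimate, which is proved in the next subsection.

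\begin{lemma}
\label{lem:laplacian}
For every smooth $\phi:\cM\to\R$,
\begin{equation}
\|\bL_n\bP_n\phi-\bP_n\cL\phi\|_*^2=O(t_n+t_n^\alpha).
\end{equation}
\end{lemma}

\emph{One filter.} Let $\bD_n=\bh(\bL_n)\bP_n-\bP_n\bh(\cL)$. We claim that
\begin{equation}
\label{eqn:claim}
\|\bD_ng\|_*\to0\quad\text{for every } g\in L^2(\cM).
\end{equation}
The matrices $\bh(\bL_n)-\hat h(\lambda_i)\bI$ and $\bL_n-\lambda_i\bI$ are diagonal in a common orthonormal basis. By \eqref{eqn:response}, each diagonal entry of the first is at most $C$ times the corresponding entry of the second in absolute value. Applying both matrices to $\bP_n\phi_i$ gives
\begin{align}
\|\bD_n\phi_i\|_*&=\|(\bh(\bL_n)-\hat h(\lambda_i)\bI)\bP_n\phi_i\|_*\nonumber\\
&\le C\,\|(\bL_n-\lambda_i\bI)\bP_n\phi_i\|_* .
\label{eqn:mode}
\end{align}
Since $\lambda_i\phi_i=\cL\phi_i$, this tends to zero by Lemma~\ref{lem:laplacian}. By linearity, \eqref{eqn:claim} holds for $g_M=\sum_{i\le M}[\hat g]_i\phi_i$. By \eqref{eqn:filter} and \eqref{eqn:stable}, the operator $\bD_n$ has norm at most $2B$, so
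\begin{equation}
\limsup_{n\to\infty}\|\bD_ng\|_*\le2B\,\|g-g_M\|_{L^2(\cM)} .
\end{equation}
Letting $M\to\infty$ proves \eqref{eqn:claim}.

\emph{The network.} Let $e_{n,l}^p=\|\bx_{n,l}^p-\bP_nf_l^p\|_*$, so that $e_{n,0}^p=0$. Let $\bD_{n,l}^{pq}$ be the operator $\bD_n$ of the filter $\bh_l^{pq}$, and take one bound $B$ for all filters. Sampling commutes with $\sigma$, so \eqref{eqn:mnn}, \eqref{eqn:gnn} and \eqref{eqn:stable} give
\begin{equation}
e_{n,l}^p\le C_\sigma\sum_{q=1}^{F_{l-1}}\Big(B\,e_{n,l-1}^q+\|\bD_{n,l}^{pq}f_{l-1}^q\|_*\Big).
\end{equation}
Each $f_{l-1}^q$ is a fixed element of $L^2(\cM)$, so \eqref{eqn:claim} applies to it. By induction on $l$, every $e_{n,l}^p$ tends to zero. The case $l=L$ is \eqref{eqn:main} in mean square, and Markov's inequality gives convergence in probability. \qed

\subsection{Proof of Lemma~\ref{lem:laplacian}}

Write $t=t_n\le1$. All implied constants depend only on $\cM$ and $\phi$. Set
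\begin{equation}
\xi(x,y)=\frac{e^{-|x-y|^2/4t}}{t(4\pi t)^{d/2}}\big(\phi(x)-\phi(y)\big),
\end{equation}
so that $[\bL_n\bP_n\phi]_i=\frac1n\sum_{j\ne i}\xi(x_i,x_j)$.

\emph{The mean.} We first show that
\begin{equation}
\label{eqn:mean}
\int_\cM\xi(x,y)\,\dd\mu(y)=\cL\phi(x)+O(\sqrt t).
\end{equation}
Parametrize $\cM$ near $x$ over its tangent space by
\begin{equation}
y(u)=x+u+\nu(u),\qquad u\in T_x\cM,\quad |u|<r,
\end{equation}
where $\nu(u)\perp T_x\cM$, $\nu(0)=0$ and $D\nu(0)=0$. We can choose $r>0$ independently of $x$ so that this patch contains all $y\in\cM$ with $|y-x|<r$, and so that the first three derivatives of $\nu$ are bounded uniformly in $x$. This is the inverse function theorem applied along the compact diagonal of $\cM\times\cM$ to $(x,y)\mapsto(x,\Pi_x(y-x))$, with $\Pi_x$ the orthogonal projection onto $T_x\cM$. Points outside the patch contribute $O(t^{-1-d/2}e^{-r^2/4t})=O(\sqrt t)$ to \eqref{eqn:mean}.

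Let $\psi(u)=\phi(x)-\phi(y(u))$. The metric in these coordinates is $\bI+D\nu^\top D\nu=\bI+O(|u|^2)$. Hence the volume density is $J(u)=1+O(|u|^2)$, and $\cL\phi(x)=\Delta\psi(0)$, where $\Delta=\sum_k\partial_k^2$. Since $|y(u)-x|^2=|u|^2+|\nu(u)|^2$, the patch contributes exactly $t^{-1}\E W(U)$, where $U$ is a centered Gaussian vector in $T_x\cM$ with covariance $2t\bI$ and
\begin{equation}
W(u)=\begin{cases}e^{-|\nu(u)|^2/4t}J(u)\psi(u),&|u|<r,\\ 0,&|u|\ge r.\end{cases}
\end{equation}
Let $Q$ be the second-order Taylor polynomial of $\psi$ at $0$. Then, for all $u\in T_x\cM$,
\begin{equation}
\label{eqn:taylor}
W(u)=Q(u)+O\big(|u|^3+|u|^5/t\big).
\end{equation}
For $|u|<r$, this follows from $\psi=Q+O(|u|^3)$, $\psi=O(|u|)$, $J=1+O(|u|^2)$ and $0\le1-e^{-|\nu|^2/4t}\le|\nu|^2/4t=O(|u|^4/t)$. For $|u|\ge r$, it holds because $Q(u)=O(|u|^3)$ there. Now $Q(0)=0$ gives $\E Q(U)=t\Delta\psi(0)$, while $\E|U|^k=O(t^{k/2})$ for $k=3,5$. Thus $t^{-1}\E W(U)=\cL\phi(x)+O(\sqrt t)$, which proves \eqref{eqn:mean}.

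\emph{The variance.} Given $x_i$, the $n-1$ variables $\xi(x_i,x_j)$, $j\ne i$, are independent and of size $O(t^{-1-d/2})$. The conditional variance of $[\bL_n\bP_n\phi]_i$ is therefore $O(n^{-1}t^{-d-2})=O(t^\alpha)$. By \eqref{eqn:mean} and $1/n\le t$, its conditional mean is
\begin{equation*}
\big(1-\tfrac1n\big)\big(\cL\phi(x_i)+O(\sqrt t)\big)=\cL\phi(x_i)+O(\sqrt t).
\end{equation*}
Adding the variance and the squared bias gives
\begin{equation}
\E\big([\bL_n\bP_n\phi]_i-\cL\phi(x_i)\big)^2=O(t^\alpha+t),
\end{equation}
and averaging over $i$ proves the lemma. \qed

\begin{remark}
The Lipschitz condition on $\hat h$ was used only in \eqref{eqn:mode}, and it can be weakened to continuity, as in \cite{tandon}. Given $i$ and $\epsilon>0$, a bounded continuous $\hat h$ satisfies $|\hat h(a)-\hat h(\lambda_i)|^2\le\epsilon^2+C_{i,\epsilon}|a-\lambda_i|^2$ for some $C_{i,\epsilon}$ and all $a\ge0$. The same diagonalization then gives $\limsup_n\|\bD_n\phi_i\|_*\le\epsilon$. Proposition~\ref{prop:main} therefore holds for all integrable impulse responses.
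\end{remark}

\end{document}
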